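# Dual Decomposition for Acyclic Multi-Stage Resource Allocation: Õ(1/ε) Price Rounds at Fixed Depth and a Lower Bound Exponential in the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of price adjustment are needed when agents both consume and produce shared resources. Each agent chooses one nonnegative activity level, revenues are linear, surplus may be discarded, and production is acyclic with $d$ stages. Let $N$ bound the size of the instance and the range of its nonzero data. We give a regularized primal-dual algorithm that finds a feasible plan within a factor $1-\varepsilon$ of optimal in $\varepsilon^{-1}(d\ln(N/\varepsilon))^{O(d^2)}$ rounds. We also prove an unconditional lower bound for randomized protocols that aggregate at most $\sqrt N$ bits per round. In this model, for fixed $d\ge2$ and $\varepsilon\le1/8$ and at most $N^{1/6}$ resources, the optimal number of rounds lies between orders $(\ln N/\ln\ln N)^{2d-4}$ and $(\ln N)^{2d+4}$. At logarithmic depth it is $N^{\Omega(1)}$. The upper bounds extend to concave nondecreasing utilities that vanish at zero. They also imply that classical refereed games with a constant number of rounds can be decided in polynomial space.

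**Keywords:** Dual decomposition; Coupling constraints; Regularization; Round complexity; Width-independent algorithm.

## 1. Introduction

Dual decomposition coordinates agents through prices on their coupling constraints. It is the standard approach to network utility maximization [4], and it has been adapted to time-varying networks [1, 2, 3]. Its usual guarantees depend polynomially on the size of the multipliers or on the largest possible resource usage, called the width. These quantities can be huge and are seldom known.

Gu, Wu and Li [1] avoid estimating the optimal multipliers by adding a quadratic dual term to the Lagrangian. This keeps the prices bounded, but a fixed regularization leaves a bias. For one agent with cost $x^2/2$ on $[-2,2]$, constraint $x=1$ and regularization parameter $1$, their iterates tend to $x=1/2$. The violation bound in [1, Theorem 3] therefore does not hold as stated. The underlying question remains: when can regularization keep prices under control and deliver a feasible, nearly optimal plan in a number of rounds that hardly depends on the scale of the problem?

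Polylogarithmic bounds are known for packing and covering programs [5] and for mixed packing-covering programs [6, 7]. Diakonikolas and Kornowski [8] recently reached the dependence $1/\varepsilon$ for packing and covering. In these problems, every constraint has a right-hand side that fixes its scale. An intermediate good, made by some agents and used by others, has no such scale: neither its volume nor its price is known. Flow problems are a special case that can be solved in a number of rounds polynomial in the path length [9]. For activities with several inputs and outputs, the general methods have iteration counts polynomial in the width [10, 11] or in the dimension [13]. We know of no earlier polylogarithmic bound even for two general stages.

This paper shows that, for acyclic production, the number of stages governs the answer. There are two main contributions.

- **Upper bounds.** For scalar activities with linear revenues and free disposal, every fixed depth $d$ admits $\tilde O(1/\varepsilon)$ rounds (Theorem 2). For fixed accuracy, $O((\ln N)^{2d+4})$ rounds suffice (Theorem 3).
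- **Lower bound.** For protocols of bandwidth $\sqrt N$, both the factor $1/\varepsilon$ and an exponential dependence on $d$ are necessary, in the range $2\le d\le(\ln N)/100$ and $N^{-1/100}\le\varepsilon\le1/8$ (Theorem 4).

Several ingredients come from earlier work. Our regularizer is a nested version of Sherman's area-convex regularizer [10]; see also [11, 12]. Multiplicative dynamics that preserve approximate feasibility appear in [14], monotone primal-dual updates in [15], and virtual queues in [17]. Our energy estimate resembles the analysis of continuous fictitious play [16]. The lower bound uses pointer chasing [20], the search for a first wrong fingerprint as in refereed games [18], and the familiar merging of layers in bounded-depth circuits.

The new algorithmic step is to let every price and activity fall only slowly, while allowing it to rise much faster than everything downstream of it. This keeps each implicit step inside a small multiplicative box, where it is well conditioned.

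Section 2 describes the model. Section 3 gives the algorithm and the theorems, and Section 4 proves them. Section 5 contains two applications, and Section 6 concludes.

*Notation.* Vector inequalities and $[\cdot]_+$ are componentwise. Constants in $O(\cdot)$ are absolute, while those in $O_d(\cdot)$ may depend on $d$.

## 2. Distributed optimization problem with multi-stage coupling

### 2.1. Constrained multi-agent optimization

There are $m$ agents and $p$ resources. Per unit of activity, agent $i$ consumes $P_{li}$ and produces $C_{li}$ units of resource $l$, and earns $\pi_i$. The endowment of resource $l$ is $b_l$. All data are nonnegative. The problem and its dual are

$$F^*=\max_{x\ge0}\{\pi^\top x:\ Px\le Cx+b\}=\min_{\lambda\ge0}\{b^\top\lambda:\ C^\top\lambda+\pi\le P^\top\lambda\}.\tag{1}$$

An *$\varepsilon$-solution* is a feasible $x$ with $\pi^\top x\ge(1-\varepsilon)F^*$.

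Each agent knows its own columns and revenue, and a coordinator knows $b$. In one *round*, the coordinator broadcasts a message, each agent computes a reply from its data and past broadcasts, and the coordinator receives the sum of the replies. At the end, agent $i$ outputs $x_i$. A protocol has *bandwidth* $W$ if the replies lie in an abelian group of size at most $2^W$, such as a group of fixed-point vectors.

### 2.2. Related assumptions

**Assumption 1 (depth $d$).** Every agent and resource has a known stage $\sigma(\cdot)\in\{1,\dots,d\}$. If $P_{li}>0$ then $\sigma(l)\le\sigma(i)$, and if $C_{li}>0$ then $\sigma(i)<\sigma(l)$. Every agent consumes some resource.

**Assumption 2 (size).** A number $N\ge4$ is known such that $m+p<N$ and all nonzero data lie in $[1/N,N]$.

Packing programs have depth 1. Mixed packing-covering programs have depth 2, with a single agent in the second stage.

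A resource with no endowment and no producer forces its consumers to be idle. In $O(d)$ rounds we can repeatedly delete such resources together with their consumers. For the upper bounds we assume this has been done, and that $\pi\ne0$, since otherwise $x=0$ is optimal.

## 3. Algorithm and main results

### 3.1. Regularized primal-dual algorithm

We treat prices and activities symmetrically. Let $V$ consist of all resources and agents, and put $k=2d$. Assign *levels* $j(l)=2\sigma(l)-1$ and $j(i)=2\sigma(i)$. Add a source $\circ$ of level $0$ and a sink $\bullet$ of level $k+1$. Define

$$B_{\circ l}=b_l,\qquad B_{li}=P_{li},\qquad B_{il}=C_{li},\qquad B_{i\bullet}=\pi_i,$$

with all other entries zero. If $B_{uv}>0$, then $j(u)<j(v)$, and we call $u$ a predecessor of $v$. Every $v\in V$ has a predecessor.

For $z=(z_\circ,\lambda,x,z_\bullet)$ and $v\in V$, put

$$c_v(z)=\sum_uB_{uv}z_u,\qquad r_v(z)=\sum_{u}B_{vu}z_{u},\qquad S=r-c.$$

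For a resource, $c_v$ and $r_v$ are supply and demand. For an agent, they are unit cost and unit revenue. Inner products run over $V$ only. Write $D(z)=b^\top\lambda$, $\Pi(z)=\pi^\top x$ and $M(z)=\langle z,c(z)\rangle$. Terms joining two nodes of $V$ cancel, so

$$\langle z,S(z)\rangle=z_\bullet\Pi(z)-z_\circ D(z).\tag{2}$$

If $z>0$ and $S(z)\le0$, then $x/z_\circ$ is primal feasible and $\lambda/z_\bullet$ is dual feasible.

The algorithm has two modes. Mode A stores the residuals in queues and averages its steps. Mode B tolerates a small bias and returns its last iterate. Fix $\varepsilon\in(0,1/2]$ and a large absolute constant $C_0$, and set

$$\alpha=\frac1{C_0k^3\ln(N/\varepsilon)},\qquad \kappa_j=\begin{cases}(\alpha^2/100)^j&\text{in Mode A},\\ \varepsilon/(100k)&\text{in Mode B}.\end{cases}$$

Write $\kappa_v=\kappa_{j(v)}$. The regularization term is $\Gamma=\Gamma'+\Gamma''$ in Mode A and $\Gamma=\Gamma'-\Gamma''$ in Mode B, where

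$$\Gamma'_v(z)=(1+\alpha)\kappa_vc_v(z)z_v^\alpha,\qquad \Gamma''_v(z)=\sum_{u\in V}B_{vu}\kappa_uz_u^{1+\alpha}.$$

In Mode A, $\Gamma$ is the gradient of $\rho(z)=\sum_{v\in V}\kappa_vc_v(z)z_v^{1+\alpha}$ with respect to the coordinates in $V$.

The remaining parameters are

$$s_1=\tfrac1{10},\quad s_{j+1}=\tfrac{\alpha\kappa_js_j}{100},\quad\theta=s_{k+1},\quad\delta=\theta\varepsilon N^{-20k},\quad\mu=\tfrac{\alpha\kappa_k}{8},\quad\eta=6\kappa_1,$$

$$Y=N^{2k+2},\qquad t_0=\lceil4\theta^{-1}\ln(10Y/\varepsilon)\rceil,\qquad t_1=t_0+\lceil100/(\varepsilon\theta)\rceil.$$

For any $z$, define $\tilde z_v=(1+\eta)^{-j(v)}z_v$, including at the source and the sink.

**Algorithm 1.** All iterates have $z_\circ=z_\bullet=1$.

1. Set $x_i[0]=N^{-4\sigma(i)}$, $\lambda_l[0]=N^{4(d+1-\sigma(l))}$ and $Q[0]=S(z[0])$.
2. For $t=1,2,\dots$, do the following.
   - Put $\bar Q=[Q[t-1]]_+$ in Mode A, and $\bar Q=(1-\theta)Q[t-1]$ in Mode B.
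   - Define the box and the map
   $$\mathcal B_t=\{z:\ (1-\theta)z_v[t-1]+\theta\delta\le z_v\le(1+s_{j(v)})z_v[t-1]\ \text{ for } v\in V\},$$
   $$G(z)=\Gamma(z)-\bar Q-S\big(z-(1-\theta)z[t-1]\big).$$
   - Starting from $z[t-1]$, repeat the following step $\lceil2000/(\alpha\mu^2)\rceil$ times, simultaneously for all $v\in V$, clipping to $\mathcal B_t$ after each step:
   $$z_v\leftarrow z_v-\frac{\mu}{100}\,\frac{z_v[t-1]}{c_v(z[t-1])}\,G_v(z).$$
   - Call the result $z[t]$. Put $w[t]=z[t]-(1-\theta)z[t-1]$ and $Q[t]=\bar Q+S(w[t])$.
3. In Mode A, stop at $t_1$ and put $\hat z=\sum_{t_0<t\le t_1}w[t]+3\tilde z[t_1]$. In Mode B, stop at $t_0$ and put $\hat z=\tilde z[t_0]$. Output $\hat x/\hat z_\circ$.

One evaluation of $G$ takes one round. The coordinator broadcasts $\lambda$ and receives, for each resource $l$, the sums over $i$ of $P_{li}x_i$, $C_{li}x_i$ and $P_{li}\kappa_ix_i^{1+\alpha}$.

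### 3.2. Statement of main results

The first theorem shows that the total price of the endowment adjusts itself to the unknown scale $F^*$.

**Theorem 1 (bounded multipliers and constraint violation).** Under Assumptions 1 and 2, in both modes and for every $t\ge0$,

$$Px[t]\le(1+\eta)(Cx[t]+b),\qquad b^\top\lambda[t]\le11F^*+2Ye^{-\theta t/2}.$$

**Theorem 2 (convergence rate).** Under Assumptions 1 and 2, Mode A outputs an $\varepsilon$-solution after $\varepsilon^{-1}(d\ln(N/\varepsilon))^{O(d^2)}$ rounds.

**Theorem 3 (fixed accuracy).** Under Assumptions 1 and 2, Mode B outputs an $\varepsilon$-solution after $O_d\big(\varepsilon^{-2d-2}\ln^{2d+4}(N/\varepsilon)\big)$ rounds.

The lower bound places no restriction on local computation, on the broadcasts, or on the meaning of the replies.

**Theorem 4 (lower bound).** Let $N$ exceed an absolute constant, let $2\le d\le(\ln N)/100$ and $N^{-1/100}\le\varepsilon\le1/8$, and put

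$$\beta=\max\Big\{2,\Big\lfloor\frac{\ln N}{100\,d\ln(\varepsilon^{-1}\ln N)}\Big\rfloor\Big\}.$$

Consider the instances that satisfy Assumptions 1 and 2, have data in $\{0,1\}$, and have $p\le N^{1/6}$. A randomized protocol of bandwidth $\sqrt N$ that finds an $\varepsilon$-solution of each such instance with probability at least $2/3$ needs at least $\beta^{2d-4}/(32\varepsilon)-1$ rounds in the worst case.

By Remark 1 below, Algorithm 1 needs bandwidth only $O(p/\alpha)$, so the upper and lower bounds apply to the same model. Taking $\varepsilon=1/8$ and $d=\lfloor(\ln N)/100\rfloor$ in Theor 4 gives $N^{\Omega(1)}$ rounds.

## 4. Proof of main results

We first record some elementary bounds. Since
$$\ln(1/\delta)=O\big(k^2\ln(1/\alpha)+k\ln(kN/\varepsilon)\big),$$
a large $C_0$ ensures $\delta^\alpha\ge1/2$. In both modes $\kappa_1\le1/(100k)$, so $(1+\eta)^{k+1}\le3$.

Suppose $z_\circ=z_\bullet=1$ and all entries of $z$ lie in $[\delta,N^{9k}]$. Then $z_v^\alpha\in[1/2,2]$ and $c_v\ge\delta/N$. Hence

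$$\tfrac12\kappa_vc_v\le\Gamma'_v\le\tfrac52\kappa_1c_v,\qquad0\le\Gamma''_v\le2\kappa_1r_v,\qquad\delta^2\le\theta c_v\le\tfrac12\kappa_1c_v.\tag{3}$$

At the initial point, a resource of stage $s$ has $r\le N^{2-4s}$ and $c\ge N^{3-4s}$. An agent of stage $s$ has $r\le N^{2+4(d-s)}$ and $c\ge N^{3+4(d-s)}$. Thus $r\le c/4$ at $z[0]$, and weak duality gives

$$1/Y\le\Pi(z[0])\le F^*\le D(z[0])\le Y.$$

Put $\zeta=\varepsilon F^*/100$. The choice of $t_0$ ensures $2Ye^{-\theta t_0/2}\le\zeta$.

**Lemma 1.** Let $z>0$ satisfy $z_\circ=z_\bullet=1$ and $r(z)\le(1+\eta)c(z)$. Then:

(a) $S(\tilde z)\le-\eta\,c(z)/3$;

(b) $\Pi(z)\le3F^*$ and $M(z)\le3kD(z)$;

(c) $z_v\le(2N^3)^k\max\{1,D(z)\}$ for all $v$.

*Proof.* For $v$ of level $j$,
$$r_v(\tilde z)\le(1+\eta)^{-j}c_v(z),\qquad c_v(\tilde z)\ge(1+\eta)^{1-j}c_v(z).$$
This gives (a). In particular $\tilde x$ is feasible, so $\Pi(z)\le3\Pi(\tilde z)\le3F^*$.

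Let $X_j=\sum_{j(u)\le j<j(v)}z_uB_{uv}z_v$ and $M_j=\sum_{j(v)=j}z_vc_v$. Then $X_0=D(z)$, $M_j\le X_{j-1}$, and
$$X_j-X_{j-1}=\sum_{j(v)=j}z_vS_v\le\eta M_j.$$
Thus $M_j\le3D(z)$ for each $j$, which completes (b).

For (c), take a predecessor $u$ of $v$. If $u=\circ$, then $z_v\le ND(z)$. Otherwise
$$z_v\le Nr_u\le2Nc_u\le2N^3\max_{j(u')<j(v)}z_{u'}.$$
Induction on the level finishes the proof. ∎

Call iterate $t$ *admissible* if its entries lie in $[\delta,N^{8k}]$ and

$$S(z[t])\le Q[t]\le\Gamma(z[t])+\delta^2\mathbf 1.\tag{4}$$

Iterate $0$ is admissible, by (3) and $r\le c/4$. Whenever (3) and (4) hold, we have $r-c\le Q\le3\kappa_1c+2\kappa_1r$, and therefore

$$r(z[t])\le(1+\eta)c(z[t]),\qquad Q[t]\le\eta\,c(z[t]).\tag{5}$$

Write $\Delta_t=D(z[t])-\Pi(z[t])$. Let $\chi=1$ in Mode A and $\chi=1-\theta$ in Mode B.

**Lemma 2.** Suppose iterate $t-1$ is admissible. Then iterate $t$ satisfies (4), (5) and

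$$\Delta_t-(1-\theta)\Delta_{t-1}+\theta^{-1}\big\langle w[t],\Gamma(z[t])-\chi\Gamma(z[t-1])\big\rangle\le\theta\zeta.\tag{6}$$

In Mode A, $\rho$ is convex on $\mathcal B_t$.

*Proof.* A superscript $o$ denotes evaluation at $z^o=z[t-1]$, which belongs to $\mathcal B_t$. On the box, $z$, $c$ and $r$ lie between $0.9$ and $1.1$ times their old values. Hence (3) holds there, and $r\le2c$. By (4), and because $\Gamma\ge0$ in Mode A,

$$(1-\theta)S^o\le\bar Q\le\chi\Gamma^o+\delta^2\mathbf 1.\tag{7}$$

*Step 1: the inner iteration contracts.* Fix $z\in\mathcal B_t$. Write $\phi_{uv}=z_uB_{uv}z_v$ and consider a direction $h_v=z_vg_v$ with $g_\circ=g_\bullet=0$. The Jacobian of $S$ on $V$ is skew-symmetric, so

$$h^\top\nabla G\,h=h^\top\nabla\Gamma\,h=(1+\alpha)\sum_{v\in V}\sum_u\kappa_vz_v^\alpha\phi_{uv}\big(\alpha g_v^2+g_ug_v\pm g_ug_v\big).$$

The sign is $+$ in Mode A and $-$ in Mode B. Note that $\sum_u\phi_{uv}=z_vc_v$ and, for $u\in V$, $\sum_v\phi_{uv}\le2z_uc_u$.

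In Mode B the cross terms cancel. In Mode A we use
$$2g_ug_v\ge-\tfrac\alpha2g_v^2-\tfrac2\alpha g_u^2,$$
together with $\kappa_v\le\alpha^2\kappa_u/100$ when $u\in V$ precedes $v$. In both modes,

$$h^\top\nabla\Gamma\,h\ge\sum_{v\in V}\big(\tfrac14-\tfrac8{100}\big)\alpha\kappa_vz_vc_vg_v^2\ge\mu\|h\|_o^2,\qquad\|h\|_o^2:=\sum_{v\in V}\frac{c_v^o}{z_v^o}h_v^2.$$

This also proves the convexity of $\rho$.

The diagonal entries of $\nabla G$ lie in $[0,c_v/z_v]$. When $u$ precedes $v$, the entries $(u,v)$ and $(v,u)$ have absolute value at most $2B_{uv}$. By Cauchy–Schwarz,

$$\sum_{u,v}\phi_{uv}|g_ug'_v|\le\Big(2\sum_uz_uc_ug_u^2\Big)^{1/2}\Big(\sum_vz_vc_vg_v'^2\Big)^{1/2}.$$

It follows that $G$ is $10$-Lipschitz from $\|\cdot\|_o$ to its dual norm.

Clipping is the projection onto $\mathcal B_t$ in $\|\cdot\|_o$. The inner step is therefore a contraction with factor $(1-\mu^2/100)^{1/2}$. Let $z^\star$ be its fixed point. The box has diameter at most $\delta^{-1}$ in this norm, the weights $c^o_v/z^o_v$ are at least $\delta^2$, and $e^{-10/\alpha}\le\delta^{14}$. Thus, with room to spare,

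$$z[t]\in\mathcal B_t,\qquad\|z[t]-z^\star\|_\infty\le\delta^5.\tag{8}$$

*Step 2: the upper faces of the box are inactive.* Let $z\in\mathcal B_t$ have $z_v=(1+s_j)z_v^o$, where $j=j(v)$. Put $s'=s_{j+1}\ge\theta$ and $w=z-(1-\theta)z^o\ge0$.

No predecessor of $v$ has dropped below $1-\theta$ times its old value. Hence

$$\Gamma'_v(z)-\Gamma_v'^{\,o}\ge\big((1-\theta)(1+s_j)^\alpha-1\big)\Gamma_v'^{\,o}\ge\tfrac14\alpha s_j\kappa_jc_v^o=25s'c_v^o.$$

Every successor of $v$ has changed by a relative amount at most $s'$. Hence

$$|\Gamma''_v(z)-\Gamma_v''^{\,o}|\le3s'\Gamma_v''^{\,o}\le s'c_v^o,\qquad S_v(w)\le r_v(w)\le2s'r_v^o\le4s'c_v^o.$$

Finally, (3) and (7) give $\bar Q_v\le\Gamma_v^o+2s'c_v^o$. Together these bounds give $G_v(z)\ge18s'c_v^o>0$, so $z$ is not the fixed point.

Consequently $G(z^\star)\ge0$. Moreover, $G_v(z^\star)=0$ unless $w^\star_v=\theta\delta$, where $w^\star=z^\star-(1-\theta)z^o$.

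*Step 3: approximate complementarity.* By (7),
$$G_v(z^\star)\le\Gamma_v(z^\star)-S_v(z^\star)\le2c_v(z^\star)\le2N^{9k+2}.$$
So $\langle w^\star,G(z^\star)\rangle\le2\theta\delta N^{9k+3}$. The absolute row sums of $\nabla G$ are at most $\delta^{-2}$ on the box. Thus (8) gives

$$G(z[t])\ge-\delta^2\mathbf 1,\qquad\langle w[t],G(z[t])\rangle\le2\theta\delta N^{9k+3}+\delta^2.$$

Since $Q[t]=\Gamma(z[t])-G(z[t])$, the upper bound in (4) follows. The lower bound follows from (7) and the linearity of $S$. Hence (5) holds as well.

Using (7) once more,

$$\langle w[t],S(w[t])\rangle\ge\big\langle w[t],\Gamma(z[t])-\chi\Gamma^o\big\rangle-4\theta\delta N^{9k+3}.$$

The error term is at most $\theta^2\zeta$. Since $w_\circ[t]=w_\bullet[t]=\theta$, identity (2) shows that the left side equals $-\theta(\Delta_t-(1-\theta)\Delta_{t-1})$. This proves (6). ∎

From now on, a subscript $t$ denotes evaluation at $z[t]$.

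**Proof of Theorem 1.** We show by induction that every iterate is admissible and satisfies the stated bounds. This holds at $t=0$. Suppose it holds before time $t$. Then Lemma 2 applies at all steps up to $t$, and by (5) so does Lemma 1.

*Mode A.* Put $H=\langle z,\Gamma\rangle-\rho$. We have $\langle z,\Gamma'\rangle=(1+\alpha)\rho$ and $0\le\langle z,\Gamma''\rangle\le\rho$. Therefore
$$0\le H_t\le3\kappa_1M_t\le D_t.$$
Since $w[t]=\theta z[t]+(1-\theta)(z[t]-z[t-1])$, two uses of the convexity of $\rho$ give

$$\langle w[t],\Gamma_t-\Gamma_{t-1}\rangle\ge\theta\langle z[t],\Gamma_t-\Gamma_{t-1}\rangle\ge\theta(H_t-H_{t-1}).$$

Substituting in (6),

$$\Delta_t-(1-\theta)\Delta_{t-1}\le H_{t-1}-H_t+\theta\zeta.\tag{9}$$

Let $E_t=\Delta_t+H_t$. Then $E_t\le2D_t$ and $\Delta_t\ge D_t-3F^*$. So (9) yields
$$E_t\le(1-\theta/2)E_{t-1}+4\theta F^*.$$
It follows that $E_t\le8F^*+2Ye^{-\theta t/2}$. The inequality $D_t\le E_t+3F^*$ gives the claimed bound.

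*Mode B.* Write $\kappa=\kappa_1$, $z=z[t]$, $w=w[t]$ and $z^-=z-w=(1-\theta)z[t-1]$. Let $\varphi(a)=a^{1+\alpha}$. A pair $(u,v)$ with $v\in V$ contributes to $\langle w,\Gamma(z)-\Gamma(z^-)\rangle$ at least

$$\kappa B_{uv}\Big[w_v\big(z_u\varphi'(z_v)-z_u^-\varphi'(z_v^-)\big)-w_u\big(\varphi(z_v)-\varphi(z_v^-)\big)\Big].$$

The first term in brackets is at least $w_uw_v\varphi'(z_v)$. By convexity, the subtracted term is at most this number. Hence $\langle w,\Gamma(z)-\Gamma(z^-)\rangle\ge0$.

The map $\Gamma$ is homogeneous of degree $1+\alpha$ in the full vector $z$, so

$$\Gamma(z^-)-(1-\theta)\Gamma_{t-1}=-\big((1-\theta)^{-\alpha}-1\big)\Gamma(z^-)\ge-3\theta\kappa\,c(z^-).$$

Because $M$ is a quadratic form with nonnegative coefficients,
$$\langle w,c(z^-)\rangle\le M_t-(1-\theta)^2M_{t-1}.$$
With $E_t=\Delta_t-3\kappa M_t$, inequality (6) now gives

$$E_t\le(1-\theta)E_{t-1}+3\theta\kappa M_{t-1}+\theta\zeta.$$

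By Lemma 1(b), $3\kappa M_t\le0.09\varepsilon D_t$. Therefore

$$(1-0.09\varepsilon)D_t-\Pi_t\le E_t,\qquad 3\kappa M_t\le\tfrac{\varepsilon}{10}(E_t+3F^*).\tag{10}$$

Thus $E_t\le(1-\theta+\theta\varepsilon/10)E_{t-1}+0.31\,\theta\varepsilon F^*$, and

$$E_t\le\varepsilon F^*/3+Ye^{-\theta t/2}.\tag{11}$$

Together, (10) and (11) give the claimed bound on $D_t$.

In both modes $D_t\le13Y$. Lemma 1(c) gives $z_v[t]\le13(2N^3)^kY\le N^{8k}$, and the definition of the box gives $z_v[t]\ge\delta$. So iterate $t$ is admissible. The violation bound is part of (5). ∎

**Proof of Theorem 2.** Put $A=\theta(t_1-t_0)\ge100/\varepsilon$. Then $\hat z_\circ=A+3$ and $\hat z_\bullet\ge A$. The queue recursion and (5) give

$$\sum_{t_0<t\le t_1}S(w[t])\le Q[t_1]\le\eta\,c(z[t_1]).$$

By Lemma 1(a), the term $3\tilde z[t_1]$ cancels this excess. Hence $S(\hat z)\le0$. The output is therefore feasible, and dual feasibility gives $D(\hat z)\ge AF^*$.

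The left side of (9) equals $D(w[t])-\Pi(w[t])$. For $t\ge t_0$, Theorem 1 gives $H_t\le D_t\le12F^*$. Summing (9),

$$D(\hat z)-\Pi(\hat z)\le H_{t_0}+A\zeta+3D_{t_1}\le48F^*+A\zeta.$$

Consequently

$$\frac{\Pi(\hat z)}{\hat z_\circ}\ge\frac{A(1-\varepsilon/100)-48}{A+3}\,F^*\ge(1-\varepsilon)F^*.$$

The number of rounds is $O(t_1/(\alpha\mu^2))=\varepsilon^{-1}\alpha^{-O(k^2)}$. ∎

**Proof of Theorem 3.** By Lemma 1(a), $S(\hat z)\le0$, so the output is feasible. Let $\gamma=(1+\eta)^{k+1}\le e^{0.09\varepsilon}$. Dual feasibility gives $D_{t_0}\ge F^*/\gamma$, and (11) gives $E_{t_0}\le0.35\varepsilon F^*$. By (10),

$$\Pi(\hat z)\ge\frac{\Pi_{t_0}}{\gamma}\ge\Big(\frac{1-0.09\varepsilon}{\gamma^2}-0.35\varepsilon\Big)F^*\ge(1-\varepsilon)F^*.$$

Here $\theta^{-1}=O_d((\alpha\varepsilon)^{-k})$, $\mu^{-1}=O_d((\alpha\varepsilon)^{-1})$ and $t_0=O((\alpha\theta)^{-1})$. The number of rounds is $O_d(\alpha^{-k-4}\varepsilon^{-k-2})$. ∎

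**Remark 1 (inexact sums and directed graphs).** The proofs use the inner iteration only through (8). Suppose that sums and evaluations have absolute error at most $e$, and that iterates are rounded into the box. Define $Q[t]$ and $G$ by the exact formulas from the iterates actually produced. The stored queues then have error $O(te)$, and each contracting step is perturbed by at most $e\,\delta^{-O(1)}$. There are $\delta^{-O(1)}$ steps, so (8) survives if $e$ is a large constant power of $\delta$. Thus $O(1/\alpha)$ bits per number suffice.

This also allows the time-varying directed networks of [1] to replace the coordinator. Suppose the agents know $m$, $b$ and a number $\tau$ with two properties. Flooding takes at most $\tau$ steps, and for every $n\ge1$, $n\tau$ push-sum steps average numbers in $[0,1]$ to accuracy $2^{-n}$. Such a $\tau$ exists under uniform strong connectivity [21], though it can be exponential in $m$. Each round can then be simulated in $O(\tau/\alpha)$ steps, using push-sum followed by max-consensus so that all copies of the prices agree.

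For the lower bound we use pointer chasing. Let $n$ be even. Alice and Bob hold maps $f_A,f_B:[n]\to[n]$. Put $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$, and let $a_0=1$ and $a_t=f_t(a_{t-1})$.

**Lemma 3 (Yehudayoff [20]).** A randomized protocol with at most $T-2$ messages that computes the parity of $a_T$ with error at most $1/3$ must send $\Omega(n/T)-O(T\log n)$ bits.

**Proof of Theorem 4.** Put
$$K=\lfloor1/(8\varepsilon)\rfloor,\qquad T=K\beta^{2d-4},\qquad n=2\lfloor N^{0.9}/2\rfloor,\qquad \nu=\lceil\log_2n\rceil.$$
Choose a prime $q\in[2T\nu,4T\nu]$. For $a\in[n]$, let $u_a$ be the polynomial over $\mathbb F_q$ whose coefficients are the binary digits of $a-1$. For $y\in\mathbb F_q$, define the fingerprint

$$h_y(a)=(a\bmod2,\ u_a(y))\in\Sigma:=\{0,1\}\times\mathbb F_q.$$

Two distinct pointers have equal fingerprints for at most $\nu$ values of $y$.

An *$e$-interval* is an interval $[(i-1)\beta^e,i\beta^e]\subseteq[0,T]$ with $i$ an integer and $0\le e\le2d-4$. For $e\ge1$ it splits into $\beta$ consecutive $(e-1)$-intervals, its *children*. A word $(\omega_0,\dots,\omega_\beta)\in\Sigma^{\beta+1}$ attaches symbols to the endpoints of these children. A symbol attached to time $t$ is *correct* for $y$ if it equals $h_y(a_t)$.

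Agents of stage $s\le d-1$ will live on $(2s-2)$-intervals. A *$y$-agent* carries a start symbol and an end symbol. Every nonzero coefficient below equals $1$.

*Stage 1.* For each $t\in[T]$ there is a resource with endowment $1$. It is consumed by the agents $(t,a)$, $a\in[n]$, which live on $[t-1,t]$. For every $y$, agent $(t,a)$ is a $y$-agent with start symbol $h_y(a)$ and end symbol $h_y(f_t(a))$.

*Stages $2\le s\le d-1$.* For every $y$ we add the following.

- For each $(2s-3)$-interval $J$ and word $\psi$, there is a resource $(y,J,\psi)$ without endowment. A $y$-agent on the $j$th child of $J$ produces it if its start symbol is $\psi_{j-1}$ and its end symbol is not $\psi_j$.
- For each $(2s-2)$-interval $I$ and word $\omega$, there is a $y$-agent on $I$ with start symbol $\omega_0$ and end symbol $\omega_\beta$. For each $j$, with $J$ the $j$th child of $I$, it consumes every $(y,J,\psi)$ with $\psi_0=\omega_{j-1}$ and $\psi_\beta\ne\omega_j$.

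*Final stage.* Let $I_1,\dots,I_K$ be the $(2d-4)$-intervals. For every $y$ we add the following.

- For each $j$, a *capacity* resource of stage 1 with endowment $1$ is consumed by all $y$-agents on $I_j$.
- For each $j<K$ and $u\in\Sigma$, a *link* resource of stage 1 has endowment $1$. It is consumed by the $y$-agents on $I_j$ that end with $u$ and by those on $I_{j+1}$ that do not start with $u$.
- For each $j$, a *token* of stage $d$ without endowment is produced by the $y$-agents on $I_j$. The exceptions are agents on $I_1$ that do not start with $h_y(a_0)$ and agents on $I_K$ whose end symbol has parity bit $0$.
- One *final* agent of stage $d$ consumes all $K$ tokens and has revenue $1$.

No other agent has revenue.

*Size.* The resources and the agents outside stage 1 number at most $(2q)^{\beta+3}$, and $2q\le12T\ln N$. If $\beta=2$, then $T\le N^{0.024}$. If $\beta\ge3$, then $2q\le(\varepsilon^{-1}\ln N)^{2d}$, so $(2q)^{\beta+3}\le N^{0.04}$. In both cases $(2q)^{\beta+3}\le N^{1/6}$ for large $N$. Hence $p\le N^{1/6}$, $T\le N^{1/30}$ and $m+p\le Tn+N^{1/6}<N$.

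*If $a_T$ is odd, then $F^*\ge q$.* Run the following at level $1$: the agents $(t,a_{t-1})$, all agents whose word is entirely correct, and all final agents.

A resource $(y,J,\psi)$ is then consumed at most once, and only if $\psi_0$ is correct and $\psi_\beta$ is wrong. In that case some $\psi_{j-1}$ is correct while $\psi_j$ is wrong. The active agent on the $j$th child of $J$ produces the resource. Each link and each capacity is used exactly once, and all tokens are produced. The plan is feasible and earns $q$.

*If $a_T$ is even, then $F^*\le(1-2\varepsilon)q$.* Take any feasible plan. Let $\mathrm{Bad}_y(I)$ be the total activity of the $y$-agents on $I$ that have a correct start symbol and a wrong end symbol.

At a stage $s\ge2$, the word of such an agent changes from correct to wrong across some child $J$. The agent therefore consumes $(y,J,\psi)$ for the entirely correct word $\psi$. The supply of that resource is exactly the sum of $\mathrm{Bad}_y$ over the children of $J$. By induction on the stage,

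$$\sum_{j=1}^K\mathrm{Bad}_y(I_j)\le\sum_{t=1}^T\mathrm{Bad}_y([t-1,t]).$$

An agent $(t,a)$ is counted on the right only if $a\ne a_{t-1}$ and $h_y(a)=h_y(a_{t-1})$. The agents $(t,\cdot)$ have total activity at most $1$. Therefore

$$\sum_y\sum_{j=1}^K\mathrm{Bad}_y(I_j)\le T\nu\le q/2.\tag{12}$$

Fix $y$, and let its final agent have activity $1-\xi_y$. Let $L_j$ be the total activity of the $y$-agents on $I_j$ with a correct start symbol. Define $R_j$ in the same way for the end symbol.

The first token gives $L_1\ge1-\xi_y$, and by definition $R_j\ge L_j-\mathrm{Bad}_y(I_j)$. The link for the correct symbol, together with token $j+1$, gives $L_{j+1}\ge R_j-\xi_y$. Since $a_T$ is even, the agents counted in $R_K$ produce no token, so the capacity constraint gives $R_K\le\xi_y$. Combining these inequalities,

$$(K+1)\xi_y\ge1-\sum_{j=1}^K\mathrm{Bad}_y(I_j).$$

Summing over $y$ and using (12) gives $\sum_y\xi_y\ge q/(2K+2)\ge2\varepsilon q$, as claimed.

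*Simulation.* Alice simulates the agents $(t,a)$ with $t$ odd and all agents outside stage 1, whose data are public. Bob simulates the rest. In each round they exchange their partial sums, after which both can simulate the coordinator.

At the end Alice knows the revenue of the output and announces whether it is at least $(1-\varepsilon)q$. A protocol with $R$ rounds thus computes the parity of $a_T$ with $2R+1$ messages.

If $2R+1\le T-2$, the total communication is $O(T\sqrt N)=O(N^{0.54})$. This contradicts Lemma 3, because $n/T\ge N^{0.86}$ for large $N$. Hence $R\ge T/2-1$. Since $K\ge1/(16\varepsilon)$, the theorem follows. ∎

## 5. Applications

The first application is utility maximization in networks whose nodes may also transform resources.

**Corollary 1.** Let $P$, $C$ and $b$ satisfy Assumptions 1 and 2. Let each $U_i$ be concave and nondecreasing on $[0,1]$, with $U_i(0)=0$ and $U_i(1)\in\{0\}\cup[1/N,N]$. Then the round bounds of Theorems 2 and 3 hold for maximizing $\sum_iU_i(x_i)$ subject to $Px\le Cx+b$ and $x\in[0,1]^m$.

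*Proof.* Put $n=\lceil N^{4d}/\varepsilon^2\rceil$. Agent $i$ locally simulates activities $x_{ia}\ge0$ for $a\in[n]$, with a private constraint $\sum_ax_{ia}\le1$. Activity $a$ has the agent's columns multiplied by $a/n$ and has revenue $U_i(a/n)$. This is an instance of (1) with depth $d$ and size parameter $2Nn$.

By concavity, any feasible solution gives a feasible plan $x_i=\sum_ax_{ia}a/n$ whose utility is at least its revenue.

Conversely, given a feasible $x$, the plan $x'=(1-\varepsilon)x+\varepsilon x[0]$ is feasible and satisfies $1/n\le\varepsilon x_i'$. Write each $x_i'$ as a convex combination of its neighboring grid points. The resulting revenue is at least $(1-\varepsilon)^2\sum_iU_i(x_i)$. It remains to replace $\varepsilon$ by $\varepsilon/3$. ∎

The second application concerns refereed games, in which a randomized polynomial-time referee exchanges private messages with two competing players. Feige and Kilian [18] showed that one round captures PSPACE and that polynomially many rounds capture EXP. Gutoski and Wu [19] extended the PSPACE bound to a referee who finishes with one player before addressing the other. As far as we know, the case of a general constant number of rounds was open.

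**Corollary 2.** For every constant $h$, a language with a bounded-error classical refereed game of $h$ rounds belongs to PSPACE.

*Proof.* The game is zero-sum with perfect recall, and each player moves at most $h$ times. We use its sequence form [22]. Let $A(\varsigma,\tau)\ge0$ be the chance-weighted payoff to the first player for move sequences $\varsigma$ and $\tau$. Let $\varsigma(I)$ and $\tau(J)$ be the sequences leading to information sets $I$ and $J$ of the two players.

With $x(\emptyset)=1$, the value of the game is the maximum of $v_0$ over nonnegative variables satisfying

$$\sum_ax(\varsigma(I)a)\le x(\varsigma(I)),\qquad v_J\le\Phi(\tau(J)a)\ \text{ for each action }a\text{ at }J,\qquad v_0\le\Phi(\emptyset),$$

where $\Phi(\tau)=\sum_\varsigma A(\varsigma,\tau)x(\varsigma)+\sum_{J:\tau(J)=\tau}v_J$. The usual equalities for $x$ can be relaxed because $A\ge0$.

Give $x(\varsigma)$ stage $|\varsigma|$, give $v_J$ stage $2h-|\tau(J)|$, and give $v_0$ stage $2h+1$. Give each constraint the stage of its left side. This is an instance of (1) of depth $2h+1$. On inputs of length $n$ it has $N=2^{\mathrm{poly}(n)}$, and its entries are computable in polynomial space.

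By Theorem 3 and Remark 1, its value can be approximated with $\varepsilon=1/4$ by uniform circuits of depth $(\ln N)^{O(1)}$. This distinguishes value at least $2/3$ from value at most $1/3$. Such circuits can be evaluated in polynomial space [23]. ∎

## 6. Conclusion

For acyclic production with scalar activities and free disposal, regularized price adjustment finds feasible, nearly optimal plans with only polylogarithmic dependence on the scale of the problem at every fixed depth. Under bounded bandwidth, an exponential dependence on the depth is unavoidable, up to depths of order $\ln N$.

For fixed accuracy, the exponent of $\ln N$ is $2d$ up to an additive constant. At the rate $1/\varepsilon$ our exponent is $O(d^2)$, and we do not know whether $O(d)$ is possible. The constants were chosen for the proofs, and we make no claim about practical speed.
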